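\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bS}{\mathbb{S}_\Gamma}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\col}[1]{\|#1\|_{2,col}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\bf Identification of Linear Systems under Feedback Attacks -\\
The Exact Null Space Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many feedback attacks a linear system can undergo before its
trajectory loses the null space property, which underlies identification by
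sum-of-norms minimization. Feng, Yalcin, and Lavaei proved the property for
$O(\sqrt T)$ attacks at fixed times in a horizon of length $T$. We compute the null
space constant for every fixed schedule with stable dynamics, up to an error that
vanishes as the horizon grows. For their model, this yields an attack budget that is
linear in $T$ with the best possible constant, from a number of samples that is linear
in the dimension. The budget remains linear when the attack times are chosen with
knowledge of all inputs and noise. The tolerable fraction then drops from the order
$\sqrt{1-\alpha}$ to the order $1-\alpha$, where $\alpha$ is the contraction factor, and
a causal attacker can force this drop. We also obtain an estimation error that vanishes
with the attack fraction as $T$ grows.
\end{abstract}

\section{INTRODUCTION}

A model of a control system must often be learned from a single trajectory, recorded
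while the system is exposed to faults and attacks. An attack on the state corrupts one
transition and also changes all later regressors. The attacker thus influences which
samples carry the most weight, and the timing of the attacks can matter as much as their
number.

This paper concerns the sum-of-norms estimator of \cite{feng21}. Feng, Yalcin, and
Lavaei \cite{feng22} analyzed it through a null space property (NSP) with a constant
$c$. In their probabilistic model, the input and noise are Gaussian with variances
$\sigma^2$ and $\epsilon^2$, and the attacker applies a linear feedback on a fixed set
of times $S$. With or without attack, the state matrix has norm at most $\alpha<1$ and
the input matrix has norm at most $\beta$. Their Theorem~3 gives NSP with high
probability if $|S|^2<h|S^c|$ and $|S^c|>N$, for unspecified constants $h$ and $N$. We
prove that the sharp condition for this model is
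\begin{equation}\label{eq:intro}
 \frac{|S|}{|S^c|}<c\,\sqrt{\frac{1-\alpha^2}{1+\beta^2\sigma^2/\epsilon^2}} .
\end{equation}
More generally, we give a formula for the NSP constant of each individual system and
schedule, which covers time-varying attack gains and noiseless controllable systems. We
then remove the assumption that $S$ is fixed and find the order of the resulting
threshold.

Later work on such estimators allows a linear number of attacks by restricting their
timing. The paper \cite{yalcin} treats periodic and Bernoulli attack times, and
\cite{zhang} treats nonlinear systems; in the Bernoulli case, both place a zero-mean
condition on the attack directions. The closest result is that of Kim and Lavaei
\cite{kim24}, who prove exact recovery by the $\ell_1$ estimator under sub-Gaussian
attacks with arbitrary means. They require each time to be attacked with a probability
$p<1/2$ regardless of the past. The work \cite{kim26} adds noise under the same timing
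model. That model prevents the attacker from selecting the samples with large
regressors. Our attack values are more restricted than those of \cite{kim24}, but our
schedules are arbitrary, and we show that the threshold $1/2$ then fails. For a
different model, in which observations are corrupted at oblivious times and the dynamics
are untouched, \cite{tyagi} bounds the error of a group-lasso estimator with an attack
term of order $\sqrt{n|S|/T}$. The attack term in our bound is of order $\sqrt n|S|/T$.

Sharp thresholds are known in robust regression. With independent Gaussian regressors,
$\ell_1$ minimization corrects adversarially placed errors up to a fraction of about
$0.239$ \cite{dwork,karmalkar}. The paper \cite{xu} obtains a positive fraction for
Gaussian Toeplitz regressors through concentration and covering, a scheme that we also
use. In these works the corruptions do not change the regressors. To our knowledge,
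neither the exact NSP constant nor the gap between fixed and adaptive schedules was known
when they do.

Sections~\ref{sec:not} and~\ref{sec:form} give the notation and the problem.
Sections~\ref{sec:noiseless} and~\ref{sec:noisy} express recovery in terms of a scalar
margin, and Section~\ref{sec:nsp} provides tools for bounding it. The main theorems are
in Section~\ref{sec:prob}, followed by an example in Section~\ref{sec:ex}. All proofs
are deferred to the appendix.

\section{NOTATIONS}\label{sec:not}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the
Frobenius norm, and $\col{\cdot}$ for the sum of the Euclidean norms of the columns. For
$I\subseteq\{0,\dots,T-1\}$, the set $I^c$ is its complement and $Z_I$ consists of the
columns of $Z$ indexed by $I$. Given $\Gamma\succ0$, let
$\|v\|_\Gamma=(v^\top\Gamma v)^{1/2}$ and $\bS=\{v:\|v\|_\Gamma=1\}$. We set
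$\mu=\sqrt{2/\pi}$, which is $\bE|\xi|$ for $\xi\sim N(0,1)$. In each theorem, $C$ is a
sufficiently large absolute constant. The absolute constants $C_0,C_1,\dots$ in the
proofs do not depend on $C$.

\section{PROBLEM FORMULATION}\label{sec:form}

The states $x_t\in\bR^n$ and inputs $u_t\in\bR^m$ of the system
\[
 x_{t+1}=\bar Ax_t+\bar Bu_t+\bar d_t,\qquad t=0,\dots,T-1,
\]
are observed, while $\bar\Theta=[\bar A,\bar B]$ and
$\bar D=[\bar d_0,\dots,\bar d_{T-1}]$ are unknown. The unknown set $S$ of attack times
is called the \emph{schedule}. Outside $S$, the disturbance is noise. Let $q=n+m$,
$z_t=[x_t^\top,u_t^\top]^\top$, and $Z=[z_0,\dots,z_{T-1}]$. The estimate $\hat\Theta$
is any solution of
\begin{equation}\label{eq:est}
 \min_{\Theta\in\bR^{n\times q}}\ \sum_{t=0}^{T-1}\|x_{t+1}-\Theta z_t\| .
\end{equation}
Our guarantees use only that $\hat\Theta$ costs no more than $\bar\Theta$. They
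therefore remain valid if, as in \cite{feng22}, the residuals are constrained to a set
containing $\bar D$.

\section{THE NOISELESS CASE}\label{sec:noiseless}

We use the NSP of \cite{feng22} with no restriction on the range set, which implies it
for every range set.

\begin{definition}
The matrix $Z$ satisfies $c$-NSP if $\col{\Delta Z_S}<c\col{\Delta Z_{S^c}}$ for all
nonzero $\Delta\in\bR^{n\times q}$. The infimum of such $c>0$ is the NSP constant
$c^\star$. Given $\Gamma\succ0$, the margin $M_c$ is defined by
\[
 f_I(v)=\sum_{t\in I}|v^\top z_t|,\qquad
 M_c=\min_{v\in\bS}\{cf_{S^c}(v)-f_S(v)\}.
\]
\end{definition}

\begin{lemma}\label{lem:scalar}
The $c$-NSP holds if and only if $M_c>0$. In that case, every $\Delta$ satisfies
\begin{equation}\label{eq:lift}
 c\col{\Delta Z_{S^c}}-\col{\Delta Z_S}\ge M_c\|\Delta\Gamma^{1/2}\|_F .
\end{equation}
In particular, $c^\star=\max_{v\ne0}f_S(v)/f_{S^c}(v)$ if $Z_{S^c}$ has full row rank.
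\end{lemma}

The reduction from matrices to vectors is known in joint sparse recovery
\cite{foucart,lai}, and a rank-one reduction also appears in \cite{kim25}. If
$\bar D_{S^c}=0$, then $1$-NSP makes $\bar\Theta$ the unique solution of \eqref{eq:est}
\cite[Theorem 1]{feng22}. Exact recovery thus follows from $M_1>0$.

\section{THE NOISY CASE}\label{sec:noisy}

With noise, the usual NSP argument bounds the error in terms of the size of the margin.

\begin{proposition}\label{prop:err}
If $M_1>0$, then
$\|(\hat\Theta-\bar\Theta)\Gamma^{1/2}\|_F\le2\col{\bar D_{S^c}}/M_1$.
\end{proposition}

The bound in \cite[Theorem 2]{feng22} has the smallest singular value of $Z$ in the
denominator. That value is of order $\sqrt T$ for a stable system, so the bound diverges
under persistent noise. We will show that $M_1$ is of order $T$.

\section{SATISFACTION OF NSP}\label{sec:nsp}

Since $M_c$ is nondecreasing in $c$, we take $c\in(0,1]$ from now on. The following
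elementary facts allow us to check finitely many directions and to perturb the
trajectory.

\begin{lemma}\label{lem:net}
a) For $\zeta\in(0,1/2]$, there is a set $\calN_\zeta\subseteq\bS$ of at most
$(3/\zeta)^q$ points such that each $v\in\bS$ has some $v'\in\calN_\zeta$ with
$\|v-v'\|_\Gamma\le\zeta$. Every seminorm $f$ then satisfies
\[
 |f(v)-f(v')|\le\zeta\max_{\bS}f,\qquad \max_{\bS}f\le2\max_{\calN_\zeta}f .
\]
b) Replacing each $z_t$ by $z_t+y_t$ changes $M_c$ by at most
$\sum_t\|\Gamma^{-1/2}y_t\|$.
\end{lemma}

\section{A PROBABILISTIC MODEL}\label{sec:prob}

\begin{assumption}\label{ass:model}
The vectors $u_t\sim N(0,\sigma^2\mathbf I_m)$ and $e_t\sim N(0,\epsilon^2\mathbf I_n)$
are mutually independent, with $\sigma>0$ and $\epsilon\ge0$, and $x_0=0$. For
deterministic matrices $P_t$ and $Q_t$,
\[
 \bar d_t=P_tx_t+Q_tu_t+e_t\quad(t\in S),\qquad \bar d_t=e_t\quad(t\notin S).
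\]
\end{assumption}

Remark~\ref{rem:pert} treats other initial states. Let $(A_t,B_t)$ equal
$(\bar A+P_t,\bar B+Q_t)$ on $S$ and $(\bar A,\bar B)$ elsewhere. Put
$\Phi(t,k)=A_{t-1}\cdots A_k$, with $\Phi(t,t)=\mathbf I_n$.

\begin{assumption}\label{ass:stab}
There are $K\ge1$, $\alpha\in[0,1)$, and $\beta\ge0$ such that
$\|\Phi(t,k)\|\le K\alpha^{t-k}$ and $\|B_t\|\le\beta$ for all $k\le t$. For some
integer $\nu\ge1$,
\[
 W:=\epsilon^2\sum_{j=0}^{\nu-1}\bar A^j(\bar A^j)^\top
 +\sigma^2\sum_{j=0}^{\nu-2}\bar A^j\bar B(\bar A^j\bar B)^\top\succ0 .
\]
\end{assumption}

The last condition holds with $\nu=1$ if $\epsilon>0$, and with $\nu=n+1$ if
$(\bar A,\bar B)$ is controllable. Let $\lambda$ be the smallest eigenvalue of $W$, and
define
\[
 \Gamma=\mathrm{diag}(W,\sigma^2\mathbf I_m),\qquad \tau=\frac1{1-\alpha},\qquad
 \kappa=\max\Big\{1,\,K\sqrt{\frac{\epsilon^2+\beta^2\sigma^2}{\lambda(1-\alpha^2)}}\Big\}.
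\]
The times that end a run of $\nu$ unattacked steps form the set
\[
 G=\{t:\nu\le t<T,\ \{t-\nu+1,\dots,t\}\cap S=\emptyset\},\qquad
 |G|\ge T-\nu-\nu|S| .
\]
We fix a failure probability $\eta\in(0,1)$ and write
$\Lambda(y)=q\log(2y)+\log(2/\eta)$ for $y\ge1$.

\begin{definition}
Given $\alpha\in[0,1)$, $\beta\ge0$, and $\sigma,\epsilon>0$, the contractive class
consists of the models with constant gains $P,Q$ such that
$\|\bar A\|,\|\bar A+P\|\le\alpha$ and $\|\bar B\|,\|\bar B+Q\|\le\beta$.
\end{definition}

This is the class of \cite[Theorem 3]{feng22}. In it, every schedule satisfies
Assumption~\ref{ass:stab} with
\begin{equation}\label{eq:class}
 K=\nu=1,\qquad G=S^c\setminus\{0\},\qquad \kappa=\frac{\gamma}{\sqrt{1-\alpha^2}},
 \qquad\gamma:=\sqrt{1+\beta^2\sigma^2/\epsilon^2}.
\end{equation}

Both assumptions are in force for the rest of this section, and $S$ is deterministic
unless stated otherwise. Let $F_I(v)=\sum_{t\in I}(v^\top\Sigma_tv)^{1/2}$, where
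$\Sigma_t=\bE[z_tz_t^\top]=\mathrm{diag}(V_t,\sigma^2\mathbf I_m)$ is computed from
\[
 V_0=0,\qquad V_{t+1}=A_tV_tA_t^\top+\sigma^2B_tB_t^\top+\epsilon^2\mathbf I_n .
\]

\begin{lemma}\label{lem:two}
Fix $I$, $\zeta\in(0,1/2]$, and $L\ge q\log(3/\zeta)+\log(2/\eta)$. Then
$F_I\le\kappa|I|$ on $\bS$. With probability at least $1-\eta$, all $v\in\bS$ satisfy
\[
 |f_I(v)-\mu F_I(v)|\le4\kappa\sqrt{\tau|I|L}+3\zeta\kappa|I|,\qquad
 f_I(v)\le4\kappa(|I|+\tau L).
\]
\end{lemma}

The lower tail on $G$ admits a bound free of $\kappa$ and $\tau$. As in the small-ball
method of \cite{simchowitz}, it uses only recent excitation, but it retains the constant
$\mu$.

\begin{lemma}\label{lem:low}
For every $v\in\bS$ and $L>0$, we have $F_G(v)\ge|G|$ and
\[
 \bP\big(f_G(v)<\mu|G|-\sqrt{2\nu|G|L}\big)\le\exp(-L).
\]
\end{lemma}

Our first theorem identifies the NSP constant of a given system and schedule.

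\begin{theorem}\label{thm:exact}
Let $\delta\in(0,1)$, $g=|G|/T>0$, and
\[
 \bar c=\max_{v\ne0}
 \frac{\sum_{t\in S}\sqrt{v^\top\Sigma_tv}}{\sum_{t\notin S}\sqrt{v^\top\Sigma_tv}} .
\]
If $T\ge C\kappa^2\tau(g\delta)^{-2}\Lambda(\kappa/(g\delta))$, then
$|c^\star-\bar c|\le\delta(1+\bar c)$ with probability at least $1-\eta$.
\end{theorem}

On long horizons, $c$-NSP therefore holds for $c$ above $\bar c$ and fails for $c$ below
it. The worst case of this formula gives the sharp attack budget.

\begin{theorem}\label{thm:fixed}
a) Let $\delta\in(0,1)$. If
\[
 |S|\le(1-\delta)\frac c\kappa|G|,\qquad
 |G|\ge\frac C{\delta^2}\Big(\nu+\frac{\kappa\tau}c\Big)\Lambda(\kappa/\delta),
\]
then, with probability at least $1-\eta$, $c$-NSP holds and $M_c\ge c\delta|G|/2$.

b) For all $n,m\ge1$, all parameters of the contractive class, and every $r>0$, there
are a member of the class and schedules with $|S|/|S^c|\to r$ such that
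$c^\star\to\kappa r$ in probability as $T\to\infty$. Hence the factor $c/\kappa$ in a)
cannot be increased.
\end{theorem}

By \eqref{eq:class}, this is the threshold \eqref{eq:intro}. We next let the schedule
depend on the data. Each $S$ generates its own trajectory $(z_t^S)$ from the same inputs
and noise. A statement that holds simultaneously for all $S$ applies to an attacker who
sees all $u_t$ and $e_t$, including future ones, before choosing when to act.

\begin{theorem}\label{thm:adapt}
a) Let $\rho\in(0,1)$, and let $\calS$ be a family of schedules of size at most $\rho T$
that satisfy Assumption~\ref{ass:stab} with common constants. Suppose that
\[
 \kappa\rho\sqrt{\tau+\log(1/\rho)}\le\frac cC,\qquad
 \nu\rho\log\frac3\rho\le\frac1C,\qquad
 T\ge C\Big(\nu+\frac{\kappa\sqrt\tau}c\Big)\Lambda(\kappa\tau).
\]
With probability at least $1-\eta$, $c$-NSP holds with $M_c\ge cT/4$ simultaneously for
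all $S\in\calS$.

b) Let the parameters of the contractive class satisfy $\tau\ge C$, and let
$Cc/(\gamma\tau)\le\rho<1$. There are a member of the class with
$n=2m=2\lceil\tau\rceil$ and a rule that decides whether $t\in S$ from $t$, $T$, and
$x_t$ alone, such that $|S|\le\rho T$ and $c$-NSP fails with probability tending to one
as $T\to\infty$.
\end{theorem}

\begin{remark}
In the contractive class, $\calS$ may contain all schedules of size at most $\rho T$,
and $\kappa\le\gamma\sqrt\tau$. If $\log(\gamma/c)\le\tau$, the conditions on $\rho$ in
a) hold for a small absolute multiple of $c/(\gamma\tau)$. As $\alpha\to1$, the largest
fraction tolerated in all dimensions is thus of order $c(1-\alpha)/\gamma$ for adaptive
schedules, against $c\sqrt{1-\alpha}/\gamma$ for fixed ones. Knowing the future improves
on a causal attacker by at most a constant factor in this worst case.
\end{remark}

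\begin{remark}\label{rem:pert}
Suppose that $x_0$ is arbitrary and that the attacker adds arbitrary vectors $a_t$ to
$\bar d_t$ for $t\in S$. Then $x_t$ changes by
$\Phi(t,0)x_0+\sum_{k\in S,k<t}\Phi(t,k+1)a_k$. By Lemma~\ref{lem:net}b, the margin
changes by at most $K\tau\lambda^{-1/2}(\|x_0\|+\sum_{t\in S}\|a_t\|)$. Our margins grow
linearly, so NSP persists for any initial state on long horizons. It also persists under
bounded attacks of arbitrary form at a sufficiently small constant fraction of the
times.
\end{remark}

For $\epsilon=0$, Theorems~\ref{thm:fixed}a and~\ref{thm:adapt}a give exact recovery.
For $\epsilon>0$, they give a bounded error through Proposition~\ref{prop:err}. The
error is smaller when a fixed schedule is well below the threshold.

\begin{theorem}\label{thm:err}
Let $\epsilon>0$, $|G|\ge T/2$, and $\Lambda=\Lambda(\kappa T)$. Suppose that
\[
 r:=C\Big(\sqrt{\frac{\nu\Lambda}T}+\frac{\kappa(|S|+\tau\Lambda)}T\Big)\le1 .
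\]
With probability at least $1-\eta$, every solution of \eqref{eq:est} satisfies
$\|(\hat\Theta-\bar\Theta)\Gamma^{1/2}\|_F\le\epsilon\sqrt n\,r$.
\end{theorem}

The estimator is thus consistent whenever $|S|=o(T)$. In the range $|S|=O(\sqrt T)$ of
\cite{feng22}, its error is $O(\sqrt{\log T/T})$.

\section{AN EXAMPLE}\label{sec:ex}

The converse statements above concern NSP. The estimator itself can fail at the same
threshold. Take $n=m=1$, $\epsilon=0$, $\bar A=0$, $\bar B=1$, and
$\bar d_t=\alpha x_t$ on the last $\lfloor\rho T\rfloor$ times, where $0<\alpha<1$. Then
$\nu=2$, $\kappa=(1-\alpha^2)^{-1/2}$, and $|G|=|S^c|-2$. If $\rho<1/(1+\kappa)$,
Theorem~\ref{thm:fixed}a gives exact recovery with probability tending to one.

In \eqref{eq:est}, the true model costs $\alpha\sum_{t\in S}|x_t|$ and the false model
$[\alpha,1]$ costs $\alpha\sum_{t\notin S}|x_t|$. The standard deviation of $x_t$ is
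$\sigma$ at positive times before the attack and tends to $\kappa\sigma$ during it. By
Lemma~\ref{lem:two}, the ratio of the two costs tends to $\kappa\rho/(1-\rho)$ in
probability. Recovery therefore fails for $\rho>1/(1+\kappa)$. This threshold is about
$0.30$ for $\alpha=0.9$ and $0.12$ for $\alpha=0.99$, well below the value $1/2$
associated with Bernoulli schedules.

\section{CONCLUSION}

Under feedback attacks at fixed times, the NSP constant of a trajectory is governed by a
ratio of sums of standard deviations. This gives a linear attack budget with a sharp
constant. Adaptive timing leaves the budget linear but changes its dependence on the
stability gap from $\sqrt{1-\alpha}$ to $1-\alpha$. We have found only the order of the
adaptive threshold. Its exact constant, and its behavior in a fixed dimension, remain
open.

\begin{thebibliography}{99}
\bibitem{feng21} H. Feng and J. Lavaei, ``Learning of dynamical systems under
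adversarial attacks,'' \emph{IEEE Conf. Decision and Control}, 2021.
\bibitem{feng22} H. Feng, B. Yalcin, and J. Lavaei, ``Learning of dynamical systems
under adversarial attacks - null space property perspective,'' arXiv:2210.01421, 2022.
\bibitem{yalcin} B. Yalcin, H. Zhang, J. Lavaei, and M. Arcak, ``Exact recovery for
system identification with more corrupt data than clean data,'' arXiv:2305.10506, 2023.
\bibitem{zhang} H. Zhang, B. Yalcin, J. Lavaei, and E. D. Sontag, ``Exact recovery
guarantees for parameterized nonlinear system identification problem under sparse
disturbances or semi-oblivious attacks,'' arXiv:2409.00276, 2024.
\bibitem{kim24} J. Kim and J. Lavaei, ``Prevailing against adversarial noncentral
disturbances: Exact recovery of linear systems with the $l_1$-norm estimator,''
arXiv:2410.03218, 2024.
\bibitem{kim26} J. Kim and J. Lavaei, ``System identification under noise and attack
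regimes: Agnostic and composite robustness,'' arXiv:2602.07288, 2026.
\bibitem{tyagi} A. K. Ruwanpathirana and H. Tyagi, ``RobustLDS: Learning linear
dynamical systems under adversarial corruptions,'' arXiv:2610.11906, 2026.
\bibitem{dwork} C. Dwork, F. McSherry, and K. Talwar, ``The price of privacy and the
limits of LP decoding,'' \emph{ACM Symp. Theory of Computing}, 2007.
\bibitem{karmalkar} S. Karmalkar and E. Price, ``Compressed sensing with adversarial
sparse noise via L1 regression,'' arXiv:1809.08055, 2018.
\bibitem{xu} W. Xu, E. Bai, and M. Cho, ``Outliers and random noises in system
identification: A compressed sensing approach,'' arXiv:1207.4104, 2012.
\bibitem{foucart} S. Foucart and R. Gribonval, ``Real versus complex null space
properties for sparse vector recovery,'' \emph{C. R. Acad. Sci. Paris, Ser. I},
vol.~348, 2010.
\bibitem{lai} M.-J. Lai and Y. Liu, ``The null space property for sparse recovery from
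multiple measurement vectors,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~30, 2011.
\bibitem{kim25} J. Kim and J. Lavaei, ``Bridging batch and streaming estimations to
system identification under adversarial attacks,'' arXiv:2509.15794, 2025.
\bibitem{simchowitz} M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht,
``Learning without mixing: Towards a sharp analysis of linear system identification,''
\emph{Conf. Learning Theory}, 2018.
\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration
Inequalities}. Oxford University Press, 2013.
\bibitem{janson} S. Janson, ``Large deviations for sums of partly dependent random
variables,'' \emph{Random Structures Algorithms}, vol.~24, 2004.
\end{thebibliography}

\section*{APPENDIX}

We use three standard Gaussian facts; see \cite{blm} for the first two.
\begin{itemize}
\item[(G1)] If $H$ is an $l$-Lipschitz function of a standard Gaussian vector, then each
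of the events $\pm(H-\bE H)>s$ has probability at most $\exp(-s^2/(2l^2))$ for $s\ge0$.
\item[(G2)] The largest absolute value of $N$ centered Gaussian variables with variances
at most $s^2$ has mean at most $s\sqrt{2\log(2N)}$.
\item[(G3)] If $\xi$ is a centered Gaussian variable and $y\in\bR$, then $|y+\xi|$
stochastically dominates $|\xi|$.
\end{itemize}
Splitting a dependent sum into classes and applying H\"older's inequality, as we do
twice, is also a known device \cite{janson}. Let $\calF_t$ be generated by
$u_0,\dots,u_t$ and $e_0,\dots,e_{t-1}$. We realize all $u_t$ and $e_t$ as scaled blocks
of one standard Gaussian vector $\omega$.

\subsection*{A. Proof of Lemma \ref{lem:scalar}}
\begin{proof}
Applying $c$-NSP to matrices with a single nonzero row gives $f_S<cf_{S^c}$ on $\bS$, so
$M_c>0$ by compactness. Conversely, let $M_c>0$, $\Delta\neq0$, and
$\xi\sim N(0,\mathbf I_n)$. Since $\mu\|y\|=\bE_\xi|\xi^\top y|$, we have
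$\mu\col{\Delta Z_I}=\bE_\xi f_I(\Delta^\top\xi)$. The left side of \eqref{eq:lift} is
therefore at least $\mu^{-1}M_c\bE_\xi\|\Delta^\top\xi\|_\Gamma$. If $s_i$ are the
singular values of $\Delta\Gamma^{1/2}$, the Cauchy--Schwarz inequality gives
\[
 \bE_\xi\|\Delta^\top\xi\|_\Gamma=\bE\Big(\sum_is_i^2\xi_i^2\Big)^{1/2}
 \ge\frac{\sum_is_i^2\bE|\xi_i|}{(\sum_is_i^2)^{1/2}}=\mu\|\Delta\Gamma^{1/2}\|_F .
\]
This proves \eqref{eq:lift}, and hence $c$-NSP. If $f_{S^c}>0$ on $\bS$, then $M_c>0$ is
equivalent to $c>\max f_S/f_{S^c}$.
\end{proof}

\subsection*{B. Proof of Proposition \ref{prop:err}}
\begin{proof}
For $\Delta=\hat\Theta-\bar\Theta$, optimality and the triangle inequality give
\[
 \col{\bar D}\ge\col{\bar D-\Delta Z}
 \ge\col{\bar D_S}-\col{\Delta Z_S}+\col{\Delta Z_{S^c}}-\col{\bar D_{S^c}} .
\]
Rearrange and apply \eqref{eq:lift} with $c=1$.
\end{proof}

\subsection*{C. Proof of Lemma \ref{lem:net}}
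\begin{proof}
A maximal $\zeta$-separated subset of $\bS$ has at most $(1+2/\zeta)^q$ points by a
volume comparison. The first inequality follows from $|f(v)-f(v')|\le f(v-v')$, and the
second follows by applying the first to a maximizer. Part b) holds because $c\le1$ and
$|v^\top y_t|\le\|\Gamma^{-1/2}y_t\|$ on $\bS$.
\end{proof}

\subsection*{D. Proof of Lemma \ref{lem:two}}
\begin{proof}
Write $v=(v_x,v_u)\in\bS$, so that $\lambda\|v_x\|^2+\sigma^2\|v_u\|^2\le1$. We have
\begin{equation}\label{eq:unroll}
 v^\top z_t=v_u^\top u_t
 +\sum_{j=0}^{t-1}v_x^\top\Phi(t,t-j)(B_{t-j-1}u_{t-j-1}+e_{t-j-1}).
\end{equation}
The terms are independent, and term $j$ has variance at most
$\kappa^2\lambda\|v_x\|^2(1-\alpha^2)\alpha^{2j}$. Hence $v^\top\Sigma_tv\le\kappa^2$,
which gives $F_I\le\kappa|I|$. Also $\bE f_I(v)=\mu F_I(v)$.

For every $\omega$, we have
$\sum_k\|B_ku_k+e_k\|^2\le(\epsilon^2+\beta^2\sigma^2)\|\omega\|^2$. Young's convolution
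inequality and the identity $(1-\alpha^2)\tau^2=2\tau-1$ yield
\[
 \Big(\sum_t(v^\top z_t)^2\Big)^{1/2}
 \le\big(\kappa\sqrt{2\tau-1}\sqrt\lambda\|v_x\|+\sigma\|v_u\|\big)\|\omega\|
 \le\kappa\sqrt{2\tau}\,\|\omega\| .
\]
Since $z_t$ is linear in $\omega$, it follows that
\begin{equation}\label{eq:lip}
 f_I(v)\text{ is a }\kappa\sqrt{2\tau|I|}\text{-Lipschitz function of }\omega .
\end{equation}
Let $s=2\kappa\sqrt{\tau|I|L}$. By (G1) and a union bound, $|f_I-\mu F_I|\le s$ on
$\calN_\zeta$ with probability at least $1-\eta$. On this event, Lemma~\ref{lem:net}a
gives $\max_{\bS}f_I\le2(\kappa|I|+s)\le4\kappa(|I|+\tau L)$. Applying it to the
seminorms $f_I$ and $F_I$, we obtain on all of $\bS$
\[
 |f_I-\mu F_I|\le s+2\zeta(\kappa|I|+s)+\zeta\kappa|I|\le2s+3\zeta\kappa|I| .\qedhere
\]
\end{proof}

\subsection*{E. Proof of Lemma \ref{lem:low}}
\begin{proof}
For $t\in G$, the state $x_t$ is an $\calF_{t-\nu}$-measurable vector plus
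\[
 \sum_{j=0}^{\nu-1}\bar A^je_{t-1-j}+\sum_{j=0}^{\nu-2}\bar A^j\bar Bu_{t-1-j}.
\]
Thus, given $\calF_{t-\nu}$, the vector $z_t$ is Gaussian with covariance $\Gamma$. In
particular, $F_G(v)\ge|G|$. For $s\ge0$ and $\xi\sim N(0,1)$, (G3) gives
\[
 \bE[\exp(-s|v^\top z_t|)\mid\calF_{t-\nu}]\le\bE\exp(-s|\xi|)
 \le1-s\mu+s^2/2\le\exp(-s\mu+s^2/2).
\]
Split $G$ into its residue classes $G_1,\dots,G_\nu$ modulo $\nu$. H\"older's inequality
and successive conditioning within each class yield
\[
 \bE\exp(-sf_G(v))\le\prod_{i=1}^\nu\big(\bE\exp(-\nu sf_{G_i}(v))\big)^{1/\nu}
 \le\exp\big(|G|(-s\mu+\nu s^2/2)\big).
\]
For $G\ne\emptyset$, apply Markov's inequality with $s=\sqrt{2L/(\nu|G|)}$. The empty
case is trivial.
\end{proof}

\subsection*{F. Proof of Theorem \ref{thm:exact}}
\begin{proof}
Apply Lemma~\ref{lem:two} to $I=S$ and $I=S^c$, with $\zeta=g\delta/(20\kappa)$ and
$L=q\log(3/\zeta)+\log(4/\eta)$. The assumption on $T$ gives
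$4\kappa\sqrt{\tau TL}\le0.2g\delta T$, and Lemma~\ref{lem:low} gives $F_{S^c}\ge gT$.
With probability at least $1-\eta$, both sets therefore satisfy
\[
 |f_I(v)-\mu F_I(v)|\le0.35g\delta T\le\tfrac\delta2\mu F_{S^c}(v),\qquad v\in\bS .
\]
In particular, $f_{S^c}>0$ on $\bS$. With $R=F_S(v)/F_{S^c}(v)$, we obtain
\[
 R-\delta(1+R)\le\frac{R-\delta/2}{1+\delta/2}\le\frac{f_S(v)}{f_{S^c}(v)}
 \le\frac{R+\delta/2}{1-\delta/2}\le R+\delta(1+R).
\]
Maximize over $v$ and use Lemma~\ref{lem:scalar}.
\end{proof}

\subsection*{G. Proof of Theorem \ref{thm:fixed}}
\begin{proof}
a) Let $\zeta=\delta/(128\kappa)$ and
$L=q\log(3/\zeta)+\log(6/\eta)\le C_0\Lambda(\kappa/\delta)$. With probability at least
$1-\eta$, the bounds of Lemma~\ref{lem:two} hold for $S$ and $G$, and the lower bound of
Lemma~\ref{lem:low} holds on $\calN_\zeta$. Since $|G|\ge\tau L$, we have
$\max_{\bS}f_G\le8\kappa|G|$. Using Lemma~\ref{lem:net}a and the two hypotheses, we get
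for every $v\in\bS$
\begin{align*}
 f_{S^c}(v)&\ge\mu|G|-\sqrt{2\nu|G|L}-8\zeta\kappa|G|\ge(\mu-\delta/8)|G|,\\
 f_S(v)&\le\mu(1-\delta)c|G|+4\sqrt{\kappa\tau c|G|L}+3\zeta c|G|
 \le\big(\mu(1-\delta)+\delta/8\big)c|G| .
\end{align*}
Hence $M_c\ge(\mu-1/4)c\delta|G|\ge c\delta|G|/2$.

b) Take $\bar A=0$, $\bar B=0$, and $P=\alpha\mathbf I_n$. Let $Q_{11}=\beta$, with all
other entries of $Q$ equal to zero. Let $S$ consist of the last $\lfloor rT/(1+r)\rfloor$
times, and choose $v$ so that $v^\top z_t$ is the first coordinate of $x_t/\epsilon$. Its
variance is at most $1$ on $S^c$. After $j$ attacks, its variance is at least
$\gamma^2\sum_{i<j}\alpha^{2i}=\kappa^2(1-\alpha^{2j})$. Thus
$F_S(v)\ge\kappa\sum_{j<|S|}(1-\alpha^{2j})\ge\kappa(|S|-\tau)$. Together with
Lemmas~\ref{lem:two} and~\ref{lem:low}, this gives
\[
 \frac{\kappa(|S|-\tau)}{|S^c|}\le\bar c\le\frac{\kappa|S|}{|S^c|-1}.
\]
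Therefore $\bar c\to\kappa r$, and Theorem~\ref{thm:exact} completes the proof.
\end{proof}

\subsection*{H. Proof of Theorem \ref{thm:adapt}a}
\begin{proof}
We first bound what the choice of schedule can achieve at one time. Fix $v\in\bS$ and
let $Y_t=\max_{S\in\calS}|v^\top z_t^S|$. Put $b=\lceil\tau\rceil$, so that
$\alpha^b\le\exp(-1)$. Group the sum in \eqref{eq:unroll} into the blocks
$ib\le j<(i+1)b$ for $i\ge0$. For each $S\in\calS$, block $i$ is centered Gaussian with
standard deviation at most $\kappa\exp(-i)$. It depends on $S$ only through the $(i+1)b$
times preceding $t$, so it ranges over at most $2^{(i+1)b}$ distinct variables. By (G2),
\[
 \bE Y_t\le1+\kappa\sum_{i\ge0}\exp(-i)\sqrt{2((i+1)b+1)\log2}\le C_0\kappa\sqrt\tau .
\]

For $p\in(0,1]$, define the seminorm
\[
 H_p(v)=\max_{S\in\calS}\ \max_{|I|\le pT}\ \sum_{t\in I}|v^\top z_t^S| .
\]
For any $s\ge0$, it satisfies
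$H_p(v)\le pT(C_0\kappa\sqrt\tau+s)+\sum_t(Y_t-\bE Y_t-s)_+$. Each $Y_t$ is
$\kappa$-Lipschitz in $\omega$. Integrating (G1) shows that each term of the last sum
has mean at most $2\kappa\exp(-s^2/(2\kappa^2))$. The choice $s=\kappa\sqrt{2\log(1/p)}$
gives $\bE H_p(v)\le C_1pT\kappa\sqrt{\tau+\log(1/p)}$.

Set $C_2=2C_1+4$, $\zeta=1/(10C_2\kappa\sqrt\tau)$, and
$L=q\log(3/\zeta)+\log(3/\eta)\le C_3\Lambda(\kappa\tau)$. By \eqref{eq:lip}, $H_p(v)$
is $\kappa\sqrt{2\tau pT}$-Lipschitz in $\omega$. By (G1) and Lemma~\ref{lem:net}a, with
probability at least $1-2\eta/3$,
\[
 \max_{\bS}H_p\le2C_1pT\kappa\sqrt{\tau+\log(1/p)}+4\kappa\sqrt{\tau pTL},
 \qquad p\in\{\rho,1\}.
\]
The hypotheses imply $\kappa\sqrt\tau\rho\le c/C$ and $\kappa\sqrt\tau L\le C_3cT/C$.
For large $C$, we conclude that
\begin{equation}\label{eq:H}
 \max_{\bS}H_\rho\le cT/4,\qquad\max_{\bS}H_1\le C_2\kappa\sqrt\tau\,T .
\end{equation}

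It remains to bound the unattacked sums. We have $|\calS|\le(3/\rho)^{\rho T}$, and
$|G|\ge0.9T$ for every $S\in\calS$. Apply Lemma~\ref{lem:low} to each pair in
$\calS\times\calN_\zeta$, with $L+\rho T\log(3/\rho)$ in place of $L$. The total failure
probability is at most $\eta/3$. By Lemma~\ref{lem:net}a and the bound on $H_1$, all
$S\in\calS$ and $v\in\bS$ then satisfy
\[
 \sum_{t\notin S}|v^\top z_t^S|
 \ge0.9\mu T-\sqrt{2\nu T\big(L+\rho T\log(3/\rho)\big)}-0.1T\ge T/2 ,
\]
because the square root is at most $0.1T$. With \eqref{eq:H}, this gives $M_c\ge cT/4$.
\end{proof}

\subsection*{I. Proof of Theorem \ref{thm:adapt}b}
\begin{proof}
The attacker will accumulate noise in $k=\lceil\tau\rceil$ coordinates and use its
timing to align their signs. Write $x_t=(y_t,y_t')$ and $e_t=(e_t^1,e_t^2)$, with blocks
in $\bR^k$. Let $\Pi(w_1,\dots,w_k)=(w_k,w_1,\dots,w_{k-1})$ and
$R=\mathrm{diag}(-1,1,\dots,1)$. The model
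\[
 \bar A=\alpha\begin{bmatrix}0&\Pi\\0&0\end{bmatrix},\qquad
 \bar A+P=\alpha\begin{bmatrix}0&R\Pi\\\mathbf I_k&0\end{bmatrix},\qquad
 \bar B=0,\qquad Q=\beta\begin{bmatrix}0\\\mathbf I_k\end{bmatrix}
\]
belongs to the contractive class. Let $J=\lfloor\rho T/2\rfloor$ and $t_j=T-2J+2j$ for
$0\le j<J$. The attacker acts at every $t_j$. It acts at $t_j+1$ exactly when the last
coordinate of $y'_{t_j+1}$ is negative, and at no other time. Choose $v$ so that
$v^\top z_t=\mathbf 1^\top y_t/(\epsilon\sqrt k)$. Below, all parameters except $T$ are
fixed.

\emph{Attacked times.} Put $p_j=y_{t_j}$ and
$w_j=\beta u_{t_j}+e^2_{t_j}\sim N(0,\epsilon^2\gamma^2\mathbf I_k)$. Since
$y'_{t_j+1}=\alpha p_j+w_j$, the attack rule gives
\begin{equation}\label{eq:p}
 p_{j+1}=\alpha\Psi(\alpha p_j+w_j)+e^1_{t_j+1},
\end{equation}
where $\Psi$ applies $\Pi$ and then takes the absolute value of the first coordinate.
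For $j\ge k$, following a coordinate backward through $k-1$ shifts gives
\[
 \alpha p_{j,k}+w_{j,k}=\alpha^{2k-1}p_{j-k+1,1}
 +\sum_{l=0}^{k-1}\alpha^{2l}w_{j-l,k-l}+\xi_j ,
\]
where $\xi_j$ is a linear function of the $e^1_{t_i+1}$ with $j-k+1\le i<j$. The three
terms are independent, and the middle one is Gaussian with variance at least
$k\alpha^{4k}\epsilon^2\gamma^2$. By (G3),
$\bE p_{j+1,1}\ge\mu\alpha^{2k+1}\epsilon\gamma\sqrt k$. Moreover,
$\bE p_{j+i,i}=\alpha^{2(i-1)}\bE p_{j+1,1}$ for $1\le i\le k$. For $j\ge2k$, every
coordinate of $p_j$ thus has mean at least $\mu\alpha^{4k}\epsilon\gamma\sqrt k$. Since
$\alpha^k\ge1/8$ for $\tau\ge2$, we get $\bE[v^\top z_{t_j}]\ge c_0\gamma\tau$ with
$c_0=\mu/8^4$.

The map $\Psi$ is $1$-Lipschitz, so \eqref{eq:p} contracts by the factor $\alpha^2$. As
in \eqref{eq:lip}, the sum $\sum_jv^\top z_{t_j}$ is then $O(\sqrt T)$-Lipschitz in
$\omega$. By (G1), with probability tending to one,
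\begin{equation}\label{eq:att}
 f_S(v)\ge\sum_jv^\top z_{t_j}\ge c_0\gamma\tau\rho T/2-o(T).
\end{equation}

\emph{Unattacked times.} For $t<t_0$, the variance of $v^\top z_t$ is at most $2$. By
\eqref{eq:lip} and (G1), these times contribute at most $\sqrt2T+o(T)$ with probability
tending to one. Every other unattacked time has the form $t_j+1$. Let $r_j=y_{t_j+1}$,
and let $\chi_j$ indicate an attack at $t_j+1$. Then
\[
 r_0=\alpha R\Pi e^2_{t_0-1}+e^1_{t_0},\qquad
 r_{j+1}=\alpha R\Pi\big(\chi_j(\alpha r_j+\beta u_{t_j+1})+e^2_{t_j+1}\big)
 +e^1_{t_{j+1}} .
\]
Condition on $p_0$, all $w_j$, and all $e^1_{t_j+1}$. By \eqref{eq:p}, this fixes every
$\chi_j$. The inputs and noise vectors in the last display are independent of the
conditioning. Hence $r_j$ is conditionally $N(0,s_j\mathbf I_k)$, where
$s_0=(1+\alpha^2)\epsilon^2$ and
$s_{j+1}\le\alpha^4s_j+(1+\alpha^2)\epsilon^2\gamma^2$. It follows that
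$s_j\le\epsilon^2\gamma^2/(1-\alpha^2)\le\epsilon^2\gamma^2\tau$. This recursion also
contracts, so (G1) applies conditionally with a Lipschitz constant $O(\sqrt T)$ that does
not depend on the $\chi_j$. With probability tending to one,
\begin{equation}\label{eq:clean}
 f_{S^c}(v)\le\sqrt2T+\gamma\sqrt\tau\rho T/2+o(T).
\end{equation}
If $\tau\ge C$ and $\gamma\tau\rho\ge Cc$, then
$c_0\gamma\tau\rho/2>c(\sqrt2+\gamma\sqrt\tau\rho/2)$. By \eqref{eq:att} and
\eqref{eq:clean}, we have $M_c<0$ with probability tending to one.
\end{proof}

\subsection*{J. Proof of Theorem \ref{thm:err}}
\begin{proof}
We bound the loss along one direction of the state space and then average over
directions. This avoids covering a set of dimension $nq$.

Let $\phi(y)=\min(y^2,1)$, $\ell(\xi,y)=|\xi-y|-|\xi|$, and $\xi\sim N(0,1)$. We claim
that
\begin{equation}\label{eq:mgf}
 \bE\exp(-0.1\,\ell(\xi,y))\le1-0.01\,\phi(y),\qquad y\in\bR .
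\end{equation}
The function $\bE\ell(\xi,y)$ and its derivative vanish at $0$, and its second derivative
is twice the Gaussian density. For $|y|\le1$, it is therefore at least $0.24y^2$. Then
\eqref{eq:mgf} follows from $|\ell|\le|y|$ and $\exp(-s)\le1-s+s^2$ for $|s|\le1$. For
$|y|\ge1$, we have $\ell\ge1$ if $\xi y\le0$, and $\ell\ge1-2|\xi|$ otherwise. Since
$\bE\exp(0.2|\xi|)=2\exp(0.02)\bP(\xi\le0.2)<1.185$, the left side of \eqref{eq:mgf} is
at most $\exp(-0.1)(1+1.185)/2<0.99$.

For a unit vector $\theta\in\bR^n$ and $v\in\bR^q$, define
\[
 \ell_t=\ell\Big(\frac{\theta^\top e_t}\epsilon,\frac{v^\top z_t}\epsilon\Big),\qquad
 X_\theta(v)=0.003\,|G|\,\phi(\|v\|_\Gamma/\epsilon)-0.1\sum_{t\notin S}\ell_t .
\]
By \eqref{eq:mgf}, $\bE[\exp(-0.1\ell_t)\mid\calF_t]\le1$ for all $t$. If $t\in G$, then
$v^\top z_t$ is Gaussian with variance $\|v\|_\Gamma^2$ given $\calF_{t-\nu}$. By (G3)
and $\bP(|\xi|\ge1)>0.3$,
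\[
 \bE[\exp(-0.1\ell_t)\mid\calF_{t-\nu}]
 \le\exp\big(-0.003\,\phi(\|v\|_\Gamma/\epsilon)\big).
\]
Each $\ell_t$ is $\calF_{t+1}$-measurable. H\"older's inequality over the residue classes
modulo $\nu+1$, followed by successive conditioning, gives
\begin{equation}\label{eq:X}
 \bE\exp\big(X_\theta(v)/(\nu+1)\big)\le1 .
\end{equation}

Let $\mathcal B=\{v:\|v\|_\Gamma\le\epsilon\sqrt n\}$. Take a net
$\mathcal V\subseteq\mathcal B$ of mesh $\epsilon/(\kappa T)$ in $\|\cdot\|_\Gamma$ with
at most $(3\kappa T\sqrt n)^q$ points, and put
$L=q\log(3\kappa T\sqrt n)+\log(6/\eta)$. The condition $r\le1$ implies $T\ge q$, hence
$L\le C_0\Lambda$, and then $T\ge\tau L$. By Lemma~\ref{lem:two} with $\zeta=1/2$, with
probability at least $1-2\eta/3$,
\[
 \max_{\bS}f_S\le U:=4\kappa(|S|+\tau L),\qquad\max_{\bS}f_{S^c}\le8\kappa T .
\]
On this event, moving $v\in\mathcal B$ to the nearest point of $\mathcal V$ changes
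$X_\theta(v)$ by at most $1$. Let $\bE_\theta$ denote the uniform average over unit
vectors. By \eqref{eq:X}, Fubini's theorem, and Markov's inequality,
\[
 \bE_\theta\sum_{v\in\mathcal V}\exp\big(X_\theta(v)/(\nu+1)\big)\le\exp(L)
\]
with probability at least $1-\eta/3$. On both events, Jensen's inequality yields
\begin{equation}\label{eq:avg}
 \bE_\theta\max_{v\in\mathcal B}X_\theta(v)\le(\nu+1)L+1 .
\end{equation}

Suppose that a solution violates the asserted bound. By convexity, there is a $\Delta$
with $\|\Delta\Gamma^{1/2}\|_F=\epsilon\sqrt n\,r$ such that $\bar\Theta+\Delta$ costs no
more than $\bar\Theta$. Then
\[
 \sum_{t\notin S}\big(\|e_t-\Delta z_t\|-\|e_t\|\big)\le\sum_{t\in S}\|\Delta z_t\| .
\]
Take $v=\Delta^\top\theta\in\mathcal B$ and $Y=\|v\|_\Gamma^2/\epsilon^2$, so that
$\bE_\theta Y=r^2$. Since $\|y\|$ is a fixed multiple of $\bE_\theta|\theta^\top y|$, the
last display gives
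\[
 \bE_\theta\sum_{t\notin S}\ell_t\le\bE_\theta f_S(v)/\epsilon\le Ur .
\]
For $H\succeq0$, we have
$\bE_\theta(\theta^\top H\theta)^2=((\mathrm{tr}H)^2+2\,\mathrm{tr}H^2)/(n(n+2))$, and so
$\bE_\theta Y^2\le3r^4$. From $\min(Y,1)\ge Y-Y^2/4$ and $r\le1$, we get
$\bE_\theta\min(Y,1)\ge r^2/4$. Substituting into \eqref{eq:avg} and using $|G|\ge T/2$,
we obtain
\[
 0.003\,Tr^2/8\le0.1\,Ur+(\nu+1)L+1 .
\]
This is impossible for large $C$, because $Tr\ge C\kappa(|S|+\tau\Lambda)$ and
$Tr^2\ge C^2\nu\Lambda$.
\end{proof}

\end{document}
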